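# Locally Private Sampling with Public Data: The Optimal Number of Records for Every Convex Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In locally private sampling, a user releases one synthetic record that should look like a draw from their distribution $p$. Optimal samplers are known at two extremes: those that read a single record and those that are given $p$ itself. We study a user who holds $m$ records from $p$ and knows a public prior $q$. Let $p$ range over any convex model containing $q$, on any sample space, whose log-likelihood ratios lie strictly within the privacy budget $\varepsilon=O(1)$. We show that the number of records needed to match the probability of every event to relative error $\alpha$ is

$$
\frac1{\varepsilon^2}\,\sup_A\sum_{1\le r\le\log(\varepsilon/\alpha)}k_A\big(\varepsilon^{1-1/r}\alpha^{1/r}\big),
$$

up to constant factors in $m$ and $\alpha$. Here $k_A(\delta)$ is a two-point quantity that acts as an alphabet size at scale $\delta$. The constants do not depend on the space, the prior or the model. The optimal sampler preserves $q$ exactly, while the lower bound covers all private samplers. We derive sharp rates for finite alphabets, Hölder densities, analytic densities and Laplace mixtures.

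## 1 Introduction

Local differential privacy (LDP) lets users share data with a curator they do not trust (Kasiviswanathan et al., 2011). Its classical form gives each user one record. Husain et al. (2020) proposed *private sampling* for users with whole datasets: the dataset is modelled as a distribution $p$, and the user releases one private sample whose law approximates $p$. Park et al. (2024) found the minimax optimal samplers for all $f$-divergences.

Zamanlooy et al. (2025) added a public prior $q$, with the aim that users who resemble the public should suffer little distortion. On finite alphabets they found the optimal $\varepsilon$-LDP kernel $\mathsf K$ satisfying $q\mathsf K=q$. Its risk depends on $q$ only through the smallest mass $q_{\min}$.

However, a draw from $p\mathsf K$ uses just one of the user's records. Their guarantee for nearby users, $\mathsf{TV}(p,p\mathsf K)\le2\,\mathsf{TV}(p,q)$, is also met by ignoring the data and sampling from $q$. At the other extreme, a sampler that is given $p$ has no error at all when $dp/dq$ is close enough to one. A real user has finitely many records and lies between these extremes. We determine how many records such a user needs before public data makes private sampling nearly lossless.

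**Main Contributions.**

- We characterize the optimal number of records for every convex model that lies strictly within the privacy budget (Theorem 1). The bounds match up to constants, and preserving the public prior costs at most a constant factor.
- We give a sampler that attains the bound (Algorithm 1, Theorem 2). It adds a bounded correction, obtained by duality, to a clipped linear estimate. Omitting the correction loses at most a logarithmic factor.
- On a finite alphabet, if $|dp/dq-1|\le\rho$, then error of order $\varepsilon(\rho/\varepsilon)^r$ takes $\Theta(r/(\varepsilon^2q_{\min}))$ records (Corollary 1). Each block of $\Theta(1/(\varepsilon^2q_{\min}))$ records thus gains one more power of the distance to the prior.
- For $s$-Hölder densities in dimension $d$, we obtain matching rates for all $f$-divergences (Corollary 2). In total variation the rate is $\varepsilon(m\varepsilon^2)^{-s/d}$, whereas non-private density estimation has rate $m^{-s/(2s+d)}$.

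### 1.1 Related Work

Ghoukasian et al. (2025) solve the minimax problem on likelihood-ratio neighborhoods of a public prior. Takakura et al. (2026) treat Wasserstein loss, and Lee et al. (2026) and Asoodeh (2026) treat the release of several samples. These samplers take the distribution as input, so the models studied here would have zero risk for them.

Asoodeh (2026, Theorem 6.1) also compares access to $p$ with access to $m$ records. On the full finite simplex, with $t$ released samples, the two minimax total variation risks differ by at most $\binom t2/m$. For a single release there is therefore no gap on the full simplex. Near a public prior, by contrast, the entire error comes from having finitely many records.

Raskhodnikova et al. (2021) and Ghazi et al. (2023) study sampling under record-level central privacy and show that it can be cheaper than learning for particular families. The idea that a clipped unbiased estimate has exponentially small bias appears in the former, and we use it in Algorithm 1. In the same model, Bi et al. (2026) find the first-order bias near a uniform distribution. Work on user-level LDP, such as Kent et al. (2024), uses our privacy notion for estimation from many users. To our knowledge, no earlier result characterizes the sample complexity of private sampling over general convex models.

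Our quantity $k_A$ reparametrizes the modulus of continuity of Donoho and Liu (1991), and Lemma 1 is a form of the bias–variance tradeoff of Low (1995). That theory controls the variance of an estimator, whereas privacy constrains its range. Our use of duality and complex analysis follows Polyanskiy et al. (2017) and Polyanskiy and Wu (2019); the former also use horodiscs. The new ingredients are the multiscale arguments in Appendices A.2 and A.3.

### 1.2 Notation

Let $(\mathcal X,q)$ be an arbitrary probability space. We identify a distribution $p\ll q$ with its density, so $q$ is the constant function $1$. Norms are those of $L_r(q)$, and $\langle u,v\rangle=\int uv\,dq$, without conjugation. A function $u$ is *centered* if $\int u\,dq=0$. Events $A,B$ have positive $q$-measure, and

$$u[A]=\frac1{q(A)}\int_Au\,dq .$$

In particular, $p[A]=p(A)/q(A)$. We write $p^m$ for the law of $m$ independent records and $\mathbb E_p$ for expectation under it.

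## 2 Preliminaries

### 2.1 $f$-divergences

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(p\|p')=\int f(dp/dp')\,dp'$. The function $\omega_f(t)=f(1+t)+f(1-t)$ is nonnegative and nondecreasing on $[0,1)$. For mutually absolutely continuous $p,p'$,

$$
D_f(p\|p')\ge\omega_f(\mathsf{TV}(p,p')),\qquad
D_f(p\|p')\le\omega_f(t)\ \text{ if }\ |dp/dp'-1|\le t<1. \tag{1}
$$

The first bound follows from data processing and $af(1\pm t/a)\ge f(1\pm t)$ for $a\le1$. The second follows by bounding $f$ by its chord.

### 2.2 Mollifiers

**Definition 1** (Husain et al., 2020). A set of distributions is an *$\varepsilon$-mollifier* if $p\le e^\varepsilon p'$ for all of its members $p,p'$.

**Standing assumption.** Fix $\lambda\in(0,1)$ and $\varepsilon_0<\infty$. The budget satisfies $0<\varepsilon\le\varepsilon_0$, and the model $\mathcal P$ is a convex $\lambda\varepsilon$-mollifier containing $q$.

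It follows that $e^{-\varepsilon}\le p\le e^\varepsilon$ for all $p\in\mathcal P$. The positive constants $c,C$ depend only on $(\lambda,\varepsilon_0)$ and may change from line to line.

### 2.3 Locally Private Samplers

**Definition 2.** An *$m$-record sampler* is a Markov kernel $\mathsf K$ from $\mathcal X^m$ to $\mathcal X$. Its sampling distribution at $p$ is $p^m\mathsf K$. The sampler

- is *$\varepsilon$-LDP* if $\mathsf K(x,\cdot)\le e^\varepsilon\mathsf K(x',\cdot)$ for all $x,x'\in\mathcal X^m$;
- *preserves $q$* if $q^m\mathsf K=q$;
- is *$\alpha$-accurate* if $e^{-\alpha}p\le p^m\mathsf K\le e^\alpha p$ for all $p\in\mathcal P$.

Privacy is required for all datasets, whether or not the model is correct. For $m=1$, the first two conditions are those of Zamanlooy et al. (2025). Their optimal kernel maximizes $\min_x\mathsf K_{xx}=\inf_p\min_xp\mathsf K(x)/p(x)$, so accuracy is the two-sided form of their criterion. By (1), it controls all $f$-divergences at once.

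If an $\alpha$-accurate $\varepsilon$-LDP sampler exists, then $\mathcal P$ is an $(\varepsilon+2\alpha)$-mollifier. Apart from the slack $\lambda<1$, the mollifier assumption is therefore necessary for vanishing error.

## 3 Main Results: Samplers with the Fewest Records

Define the *effective alphabet size* of an event $A$ at scale $\delta$ by

$$
k_A(\delta)=\sup\left\{\frac{g[A]^2}{\|g\|_2^2}\ :\ g=p-p',\ \ p,p'\in\mathcal P,\ \ |g[A]|>\delta\right\},
$$

with $\sup\emptyset=0$. This is nonincreasing in $\delta$ and at most $1/q(A)$. It is large when the model allows a change in the relative probability of $A$ that is hard to detect. Put

$$
L=\log\frac\varepsilon\alpha,\qquad
S_A(\alpha)=\sum_{1\le r\le L}k_A\big(\varepsilon e^{-L/r}\big),\qquad
S(\alpha)=\sup_AS_A(\alpha).
$$

### 3.1 Optimal Number of Records

**Theorem 1** (Optimal Number of Records). *There is a constant $C=C(\lambda,\varepsilon_0)$ such that the following hold for all $0<\alpha\le\varepsilon/C$.*

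*(a) If $m\ge C\,S(\alpha)/\varepsilon^2$, there is an $\varepsilon$-LDP $m$-record sampler that preserves $q$ and is $C\alpha$-accurate.*

*(b) Every $(\alpha/C)$-accurate $\varepsilon$-LDP $m$-record sampler has $m\ge S(\alpha)/(C\varepsilon^2)$, whether or not it preserves $q$.*

The series can be read as follows. The sampling distribution is a polynomial in $p$. Along a direction in which the model has width $\delta$, it must agree with $p$ to order about $L/\log(\varepsilon/\delta)$. Each order costs $k_A(\delta)/\varepsilon^2$ records, and the theorem shows that these costs add across scales.

Let $k(\alpha)=\sup_Ak_A(\alpha)$. Then $k(\alpha)\le S(\alpha)\le Lk(\alpha)$. By Le Cam's two-point method, estimating the ratios $p[A]$ to within $\alpha/3$ takes at least $ck(\alpha)/\alpha^2$ records, even without privacy. In every convex model, private sampling thus replaces the factor $\alpha^{-2}$ by at most $L/\varepsilon^2$.

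### 3.2 Optimal Mechanisms

The construction starts from linear estimators.

**Lemma 1.** *Let $\delta>0$ and $k_A(\delta)\le k<\infty$. There is a centered function $\phi$ with $\|\phi\|_2^2\le k$ and*

$$|p[A]-1-\langle\phi,p\rangle|\le\delta\qquad\text{for all }p\in\mathcal P .$$

*If $k\ge k_B(\delta)$ for every event $B$, then also $\|\phi\|_\infty\le k$.*

Let $\ell$ be the essential infimum of the family $\mathcal P$. Then $\ell\le p\le e^{\lambda\varepsilon}\ell$ for all $p\in\mathcal P$, and $e^{-\lambda\varepsilon}\le\ell\le1$. Set

$$
\sigma=\frac{e^{(1-\lambda)\varepsilon}-1}{1+e^\varepsilon},\qquad
\eta=\frac\sigma8,\qquad
I_A=\big[\ell[A],\,e^{\lambda\varepsilon}\ell[A]\big].
$$

We have $c\varepsilon\le\eta\le\varepsilon$ and

$$e^{\lambda\varepsilon}\ell+\sigma\le e^\varepsilon(\ell-\sigma). \tag{2}$$

A sampler whose output density always lies between $\ell-\sigma$ and $e^{\lambda\varepsilon}\ell+\sigma$ is therefore $\varepsilon$-LDP.

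**Algorithm 1.** *Input:* records $x\in\mathcal X^m$, a finite partition $\Pi$ of $\mathcal X$, and functions $\phi_A:\mathcal X\to\mathbb R$ and $T_A:\mathcal X^m\to[-\eta,\eta]$ for $A\in\Pi$.

1. **Estimate.** Set $Y_A=1+\frac1m\sum_i\phi_A(x_i)$.
2. **Clip.** Let $\bar Y_A$ be the point nearest to $Y_A$ in the closed $2\eta$-neighborhood of $I_A$. If $|\sum_Bq(B)\bar Y_B-1|\le3\eta$, set $Z_A=\bar Y_A$ for all $A$. Otherwise set $Z_A=1$ for all $A$.
3. **Correct and normalize.** Set $Z'_A=Z_A+T_A+1-\sum_Bq(B)(Z_B+T_B)$.
4. **Restore the prior.** Set $H_A=Z'_A+1-\mathbb E_qZ'_A$.

*Output:* choose $A$ with probability $q(A)H_A$ and release a draw from $q(\cdot\mid A)$.

**Theorem 2** (Optimal Mechanisms). *Let $\alpha\le\varepsilon/C$, $k>0$ and $m\ge CkL/\varepsilon^2$. Suppose that, for all $A\in\Pi$ and $p\in\mathcal P$, we have $\max\{\|\phi_A\|_2^2,\|\phi_A\|_\infty\}\le k$ and*

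$$
|p[A]-1-\langle\phi_A,p\rangle|\le\eta,\qquad
|p[A]-1-\langle\phi_A,p\rangle-\mathbb E_pT_A|\le2\alpha. \tag{3}
$$

*Then*

$$
\operatorname{dist}(H_A,I_A)\le\sigma,\quad
\sum_{A\in\Pi}q(A)H_A=1,\quad
\mathbb E_qH_A=1,\quad
|\mathbb E_pH_A-p[A]|\le C\alpha. \tag{4}
$$

*If $S(\alpha)>0$, suitable $k,\phi_A,T_A$ exist whenever $m\ge C'S(\alpha)/\varepsilon^2$, where $C'=C'(\lambda,\varepsilon_0)$.*

On a finite alphabet, the partition into singletons gives the sampler of Theorem 1(a). On a general space we take a limit over partitions.

The corrections $T_A$ come from a duality argument, and we do not claim that they can be computed efficiently. One may instead set $T_A=0$ and take $\phi_A$ from Lemma 1 with $\delta=\alpha$. This needs $CLk(\alpha)/\varepsilon^2$ records, which is optimal up to a factor $O(L)$.

## 4 Overview of Proofs

The argument has three parts: the converse, the existence of the corrections, and the analysis of Algorithm 1. Complete proofs are in the Appendix.

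Write $S=S(\alpha)$ and $\delta_j=\varepsilon\exp(-L/2^j)$, so that $\delta_0=\alpha$ is the finest scale. The terms of $S_A$ are nonincreasing, so Cauchy condensation gives

$$
S_A(\alpha)\le\sum_{j\ge0:\ 2^j\le L}2^jk_A(\delta_j)\le2S_A(\alpha). \tag{5}
$$

**Proposition 1.** *If $\alpha\le\varepsilon/C$, every $(\alpha/C)$-accurate $\varepsilon$-LDP sampler has $m\ge cS_A(\alpha)/\varepsilon^2$ for every event $A$.*

*Sketch of Proof.* Choose one hard direction at each scale. The sampler's error is a polynomial in the coefficients of these directions, and it is tiny on a small box. If $m$ is too small, interpolation shows that the error remains small far outside the model. There we reach a distribution that gives some event less mass than privacy allows the sampler to give it. ∎

For the upper bound, assume $0<S<\infty$. Put $\gamma=50\varepsilon/\eta$, so $50\le\gamma\le C$. Let $J$ be the largest integer with $L/2^J\ge\gamma$; it is nonnegative when $\alpha\le\varepsilon/C$. Take $\phi_{A,j}$ from Lemma 1 at scale $\delta_j$, using $k=k_A(\delta_j)$ for $j<J$ and $k=2S/2^J$ for $j=J$.

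**Proposition 2.** *If $m\ge CS/\varepsilon^2$, then for every event $A$ there is a measurable $T_A:\mathcal X^m\to[-\eta,\eta]$ such that*

$$|\mathbb E_pT_A-\langle\phi_{A,0}-\phi_{A,J},p\rangle|\le\alpha\qquad\text{for all }p\in\mathcal P.$$

*Sketch of Proof.* By duality, we must bound a derivative of a polynomial $F$ on $L_1$ that is bounded by one on the unit ball of $L_\infty$. An exponential growth bound for $F$ with rate $b$ implies a Gaussian growth bound in imaginary directions. Restricting $F$ to a curve with one frequency for each scale turns this into an exponential bound with rate about $\sqrt b$. Iteration brings the rate down to a constant. ∎

## 5 Examples

In (i)–(iii) below, $\varepsilon\le1$ and the model consists of the densities $1+h$ with $h$ centered, so the standing assumption holds with $\lambda=1/2$. In (ii) and (iii), $q$ is uniform on the $d$-dimensional torus, and constants may depend on $s$ and $d$.

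**Corollary 1.** *For $\alpha\le\varepsilon/C$, the following hold.*

*(i) Finitely many features. Let $h\in\mathcal V$ and $\|h\|_\infty\le\rho$, where $\mathcal V\ne\{0\}$ is a finite-dimensional space of bounded centered functions and $\alpha\le\rho\le\varepsilon/8$. With $N=\max_{0\ne g\in\mathcal V}\|g\|_\infty^2/\|g\|_2^2$,*

$$S(\alpha)\asymp N\,\frac{\log(\varepsilon/\alpha)}{\log(\varepsilon/\rho)}.$$

*If $\mathcal V$ consists of all centered functions on a finite alphabet, then $N=1/q_{\min}-1$.*

*(ii) Hölder densities. For the model $\|h\|_{C^s}\le\varepsilon/8$, we have $S(\alpha)\asymp(\varepsilon/\alpha)^{d/s}$.*

*(iii) Analytic densities. For the model $\sum_{n\in\mathbb Z^d}|\hat h(n)|e^{|n|_\infty}\le\varepsilon/8$, we have $S(\alpha)\asymp L\log L$ if $d=1$ and $S(\alpha)\asymp L^d$ if $d\ge2$.*

*(iv) Laplace mixtures. Let $q$ be the standard Laplace law, and let $\mathcal P$ consist of all mixtures of its translates by points of $[-1,1]$. For fixed $\varepsilon>2$, we have $S(\alpha)\asymp1/\alpha$.*

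Model (iv) is the one-dimensional case of an example in Ghoukasian et al. (2025). Model (iii) with $d=1$ shows that the whole series is needed. Its $r$-th term has order $L/r$, so a single scale certifies only order $L$, while the bound for clipping alone has order $L^2$.

The general converse concerns multiplicative accuracy. For Hölder models it extends to every $f$-divergence.

**Corollary 2.** *In model (ii), let $m\varepsilon^2\ge C$ and $t_m=\varepsilon(m\varepsilon^2)^{-s/d}$. For every $f$,*

$$
\omega_f(ct_m)\le\inf_{\mathsf K}\sup_{p\in\mathcal P}D_f(p\|p^m\mathsf K)\le\omega_f(Ct_m),
$$

*where the infimum is over $\varepsilon$-LDP samplers preserving $q$. A single sampler attains the upper bound for all $f$.*

## A Appendix

### A.1 Proof of Lemma 1

Let $\mathcal G$ be the $L_2$-closure of $\mathcal P-\mathcal P$. It is convex and symmetric, and its elements are centered. If $g\in\mathcal G$ and $|g[B]|>\delta$, then $g[B]^2\le k_B(\delta)\|g\|_2^2$ by continuity.

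If $k=0$, take $\phi=0$. Otherwise let $t=k/\delta$, let $g_*$ be the projection of $\mathbf 1_A/(tq(A))$ onto $\mathcal G$, and put $\phi=tg_*$. The projection inequality reads

$$g[A]-\langle\phi,g\rangle\le g_*[A]-t\|g_*\|_2^2\qquad(g\in\mathcal G).$$

Taking $g=0$ gives $t\|g_*\|_2^2\le g_*[A]$. If $g_*[A]>\delta$, then $g_*[A]^2\le k\|g_*\|_2^2\le\delta g_*[A]$, a contradiction. Hence $g_*[A]\le\delta$ and $\|\phi\|_2^2\le t\delta=k$. Taking $g=\pm(p-1)$ gives the bias bound.

Under the additional hypothesis, $|g_*[B]|>\delta$ would imply $g_*[B]^2\le k\|g_*\|_2^2\le\delta^2$. Therefore $\|g_*\|_\infty\le\delta$ and $\|\phi\|_\infty\le k$. ∎

### A.2 Proof of Proposition 1 and Theorem 1(b)

We first record three facts about interpolation. Let $n\ge1$ and $0<r<1$. For a polynomial $h$, let $\Lambda h$ be the value at $1$ of its Lagrange interpolant at the nodes $0,r/n,\dots,r$. Then

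$$
|h(1)-\Lambda h|\le2^{-n}\max_{|z|\le3}|h|,\qquad
|\Lambda h|\le2\max_{|z|\le3}|h|,\qquad
|\Lambda h|\le(2e/r)^n\max_{[0,r]}|h|. \tag{6}
$$

The first follows from Hermite's remainder formula on $|z|=3$. The node polynomial has modulus at least $2^{n+1}$ on this circle and at most $1$ at $z=1$. The second follows from the first. For the third, the absolute Lagrange weights sum to at most $\sum_i(n/r)^n/(i!\,(n-i)!)\le(2e/r)^n$.

Put $Q_B(x)=\mathsf K(x,B)/q(B)$. If the constant in the accuracy assumption is large enough, privacy and accuracy give

$$
e^{-2\varepsilon}\le Q_B\le e^{2\varepsilon},\qquad
|\mathbb E_pQ_B-p[B]|\le\alpha/4\quad(p\in\mathcal P). \tag{7}
$$

**The finest scale.** Pinsker's inequality and $\mathsf{KL}(p\|p')\le e^\varepsilon\|p-p'\|_2^2$ give

$$|\mathbb E_pQ_B-\mathbb E_{p'}Q_B|\le C\varepsilon\sqrt m\,\|p-p'\|_2. \tag{8}$$

If $B=A$ and $|(p-p')[A]|>\alpha$, the left side is at least $|(p-p')[A]|/2$. Hence

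$$k_A(\alpha)\le Cm\varepsilon^2. \tag{9}$$

**A multiscale family.** Let $j_0\ge1$ be a constant to be chosen; until then, no constant depends on it. Write $k_j=k_A(\delta_j)$ and $d_j=L/2^j$. Let $\mathcal J$ be the set of $j\ge j_0$ with $2^j\le L$ and $k_j>0$, and put $\Sigma=\sum_{j\in\mathcal J}2^jk_j$. By (5) and (9),

$$S_A(\alpha)\le C2^{j_0}m\varepsilon^2+\Sigma.$$

It therefore suffices to prove $\Sigma\le Cm\varepsilon^2$. Assume $\mathcal J\ne\emptyset$, so that $L\ge2^{j_0}$. All indices below lie in $\mathcal J$.

Choose $g_j=p_j-p_j'$ with $p_j,p_j'\in\mathcal P$ and $g_j[A]>\delta_j$, such that $u_j=g_j/g_j[A]$ satisfies $\|u_j\|_2^2\le2/k_j$. Since $\sum_je^{-d_j}\le\sum_{n\ge0}e^{-2^n}<1$, we may define

$$p_*=\sum_je^{-d_j}\frac{p_j+p'_j}2+\Big(1-\sum_je^{-d_j}\Big)q.$$

By convexity, $p_*+\sum_jt_jg_j\in\mathcal P$ whenever $|t_j|\le e^{-d_j}/2$ for all $j$. Set

$$
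\pi_j=\frac{2^jk_j}\Sigma,\qquad
M=\Big\|\frac{\sum_j\pi_j|u_j|}{p_*}\Big\|_\infty,\qquad
\tau=1-e^{-5\varepsilon}.
$$

Because $u_j[A]=1$, we have $e^{-\varepsilon}\le M<\infty$. There is an event $B$ on which every $u_j$ has constant sign and $\tau\sum_j\pi_j|u_j|/M\ge(1-e^{-4\varepsilon})p_*$. Let $v_j=\pm\tau\pi_ju_j/M$, with the sign chosen so that $v_j\le0$ on $B$. Note that $\sum_j|v_j|\le\tau p_*$.

For $z\in\mathbb C^{\mathcal J}$, define

$$
p_z=p_*+\sum_jz_jv_j,\qquad
\Phi(z)=\int Q_B(x)\prod_{i=1}^mp_z(x_i)\,dq^m(x)-p_z[B].
$$

The polynomial $\Phi$ has three properties.

First, for $z\in[0,1]^{\mathcal J}$, the function $p_z$ is a density bounded below by $e^{-6\varepsilon}$. On $B$ we have $p_{\mathbf 1}\le e^{-4\varepsilon}p_*\le e^{-3\varepsilon}$. The pointwise bound in (7) then gives

$$\Phi(\mathbf 1)\ge e^{-2\varepsilon}-e^{-3\varepsilon}\ge c\varepsilon. \tag{10}$$

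Second, $v_j$ is a multiple of $g_j$ with coefficient at most $5e^\varepsilon e^{d_j}$ in absolute value. Let $r_j=e^{-2d_j}/(10e^\varepsilon)$. Then $p_z\in\mathcal P$ on the box $\prod_j[0,r_j]$, so

$$|\Phi|\le\alpha\quad\text{on }\textstyle\prod_j[0,r_j]. \tag{11}$$

Third, let $b_j=\sum_{i\le j}\|v_i\|_2$. If $|z_i|\le3$ for $i\le j$ and $z_i=1$ for $i>j$, then

$$|\Phi(z)|\le C\varepsilon\exp(C_1mb_j^2) \tag{12}$$

for a constant $C_1$. To see this, write $p_z=\bar p+\zeta$, where $\bar p\ge e^{-6\varepsilon}$ is a density and $\zeta$ is centered with $\|\zeta\|_2\le3b_j$. Integrating $|\bar p+\zeta|\le\bar p+\operatorname{Re}\zeta+|\zeta|^2/(2\bar p)$ gives $\|p_z\|_1\le1+C_1b_j^2$. Since $\int p_z\,dq=1$, we may subtract $1$ from both $Q_B$ and $p_z[B]$ in the definition of $\Phi$. Both differences have modulus at most $C\varepsilon$, which proves (12).

**Extrapolation.** Let $n_j=\lceil2C_1mb_j^2\rceil+2j$. Let $\Lambda_j$ be the functional in (6) with parameters $(n_j,r_j)$, acting on the variable $z_j$. Let $E_j$ denote evaluation at $z_j=1$. Telescoping gives

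$$
\Phi(\mathbf 1)=\Big(\prod_j\Lambda_j\Big)\Phi+\sum_j\Big(\prod_{i<j}\Lambda_i\Big)(E_j-\Lambda_j)\Big(\prod_{i>j}E_i\Big)\Phi .
$$

By (6) and (12), the $j$-th summand has modulus at most $2^j2^{-n_j}C\varepsilon e^{C_1mb_j^2}\le C\varepsilon2^{-j}$. For the first term we use (6), (11) and $\log(2e/r_j)\le Cd_j$. Together with (10), this yields

$$
c\le C2^{-j_0}+\exp\Big(-L+CL\sum_j2^{-j}n_j\Big). \tag{13}
$$

Young's convolution inequality, applied to $2^{-j/2}b_j=\sum_{i\le j}2^{-(j-i)/2}\,2^{-i/2}\|v_i\|_2$, gives

$$
\sum_j2^{-j}b_j^2\le12\sum_j2^{-j}\|v_j\|_2^2\le C\varepsilon^2\sum_j\frac{\pi_j^2}{2^jk_j}=\frac{C\varepsilon^2}\Sigma .
$$

Hence $\sum_j2^{-j}n_j\le Cm\varepsilon^2/\Sigma+Cj_02^{-j_0}$.

Suppose that $m\varepsilon^2/\Sigma$ is below a sufficiently small constant. For large $j_0$, the right side of (13) is then at most $C2^{-j_0}+e^{-L/2}$. Since $L\ge2^{j_0}$, this contradicts (13) once $j_0$ is a large enough constant. Thus $\Sigma\le Cm\varepsilon^2$, which proves Proposition 1. Taking the supremum over $A$ proves Theorem 1(b). ∎

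### A.3 Proof of Proposition 2

For a finitely supported real signed measure $\nu$ on $\mathcal P$, let $f_\nu(x)=\int\prod_ip(x_i)\,d\nu(p)$, and let $\|\nu\|$ be the sum of the absolute values of its masses. Fix $\nu$ with

$$\|f_\nu\|_{L_1(q^m)}\le1,\qquad\|\nu\|\le e^L. \tag{14}$$

For complex $\Psi\in L_1(q)$, define

$$F(\Psi)=\int\langle\Psi,p\rangle^m\,d\nu(p),\qquad|\Psi|_{\mathcal P}=\sup_{p\in\mathcal P}|\langle\Psi,p\rangle|\le e^\varepsilon\|\Psi\|_1 .$$

If $\|\Psi\|_\infty\le1$, the first bound in (14) gives $|F(\Psi)|\le1$. For such $\Psi$, the second gives

$$|F(\Psi+v)|\le\exp(L+m|v|_{\mathcal P}), \tag{15}$$

$$|F(\Psi+v)-F(\Psi+v')|\le e^Lm\,|v-v'|_{\mathcal P}\,\exp\big(m\max\{|v|_{\mathcal P},|v'|_{\mathcal P}\}\big). \tag{16}$$

Put $w_j=L/2^{j+1}$. For centered complex functions $\psi_0,\dots,\psi_J\in L_2$, define

$$V=\sum_j2^j\|\psi_j\|_2^2,\qquad W=\sum_j\frac{e^{w_j}}{w_j}|\psi_j|_{\mathcal P}.$$

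**Lemma 2.** *Let $\|\Psi\|_\infty\le1$ and $\kappa>0$. Suppose that $|F(\Psi+i\xi)|\le\exp(\kappa m\|\xi\|_2^2)$ for all real centered $\xi\in L_2$. Then*

$$\log\Big|F\Big(\Psi+\sum_j\psi_j\Big)\Big|\le7\sqrt{\kappa mV}+2mW.$$

*Proof.* Let $y=\sqrt{12\kappa mV}/L$. The case $y=0$ is trivial, and the case $y\ge1$ follows from (15). For $0<y<1$ and $t\in\mathbb C$, set

$$
\xi_t=\sum_j\left(\operatorname{Im}\psi_j\,\frac{\cos w_jt}{\cosh w_jy}-\operatorname{Re}\psi_j\,\frac{\sin w_jt}{\sinh w_jy}\right),\qquad U(t)=\log|F(\Psi+i\xi_t)|.
$$

Then $i\xi_{iy}=\sum_j\psi_j$. The function $U$ is subharmonic and bounded above on the strip $0\le\operatorname{Im}t\le1$.

For real $t$, the function $\xi_t$ is real and centered, so $U(t)\le\kappa m\|\xi_t\|_2^2$. When $\operatorname{Im}t=1$, the numerators in $\xi_t$ have modulus at most $e^{w_j}$ and the denominators are at least $w_jy$. There (15) gives $U(t)\le L+2mW/y$.

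Let $P\ge0$ be the Poisson extension of $t\mapsto\kappa m\|\xi_t\|_2^2$ to the upper half-plane. The Phragmén–Lindelöf principle gives $U(t)\le P(t)+(L+2mW/y)\operatorname{Im}t$ on the strip. At $t=iy$, this reads

$$U(iy)\le\kappa m\,\mathbb E\|\xi_\Theta\|_2^2+Ly+2mW, \tag{17}$$

where $\Theta$ is a Cauchy variable with scale $y$.

We have $\mathbb E\cos w\Theta=e^{-|w|y}$. For $w\ge w'>0$, it follows that

$$
\frac{\mathbb E[\cos w\Theta\cos w'\Theta]}{\cosh wy\,\cosh w'y}=\frac{e^{-wy}}{\cosh wy},\qquad
\frac{\mathbb E[\sin w\Theta\sin w'\Theta]}{\sinh wy\,\sinh w'y}=\frac{e^{-wy}}{\sinh wy}.
$$

Both quantities lie in $[0,1/(wy)]$, and the mixed sine–cosine terms vanish by symmetry. Therefore

$$
\mathbb E\|\xi_\Theta\|_2^2
\le\frac1y\sum_{j,l}2^{-|j-l|/2}\frac{\|\psi_j\|_2}{\sqrt{w_j}}\frac{\|\psi_l\|_2}{\sqrt{w_l}}
\le\frac6y\sum_j\frac{\|\psi_j\|_2^2}{w_j}=\frac{12V}{yL}.
$$

Substituting into (17) gives $U(iy)\le2\sqrt{12\kappa mV}+2mW$. ∎

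**Decomposition across scales.** For an event $A$, put $\psi_{A,j}=\phi_{A,j}-\phi_{A,j+1}$ for $j<J$, and $\psi_{A,J}=\phi_{A,J}$. These functions sum to $\phi_{A,0}$. By (5), they satisfy

$$V\le3\sum_{j\le J}2^j\|\phi_{A,j}\|_2^2\le12S. \tag{18}$$

For $j<J$, Lemma 1 gives $|\psi_{A,j}|_{\mathcal P}\le2\delta_{j+1}=2\varepsilon e^{-w_j}$. Hence

$$\sum_{j<J}\frac{e^{w_j}}{w_j}|\psi_{A,j}|_{\mathcal P}\le\frac{4\varepsilon}\gamma. \tag{19}$$

The remaining term of $W$ is at most $C$, because $\gamma/2\le w_J<\gamma$ and $|\phi_{A,J}|_{\mathcal P}\le C$.

Now let $v=\sum_la_l\mathbf 1_{A_l}/q(A_l)$ be a centered complex simple function with disjoint $A_l$, so that $\|v\|_1=\sum_l|a_l|$. Put $\psi_j=\sum_la_l\psi_{A_l,j}$. Both $\sqrt V$ and $W$ are seminorms, and $\langle v,p\rangle=\sum_la_l(p[A_l]-1)$. Therefore

$$
V\le12S\|v\|_1^2,\qquad W\le C\|v\|_1,\qquad\Big|v-\sum_j\psi_j\Big|_{\mathcal P}\le\alpha\|v\|_1. \tag{20}
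$$

**Lemma 3.** *If $m\ge S$, then $|F(1+i\xi)|\le\exp(Cm\|\xi\|_2^2)$ for every real centered $\xi\in L_2$.*

*Proof.* Let $O_\theta=\{z\in\mathbb C:|z+\theta|\le\theta\}$. These discs contain $0$ and satisfy $O_\theta+O_{\theta'}=O_{\theta+\theta'}$. Direct computation shows that $it-t^2/\theta\in O_\theta$ for real $t$ with $|t|\le\theta$.

Let $\mathcal R_n$ be the set of measurable $\Psi$ such that $\Psi-1$ takes values in $O_{1-2^{-n}}$. Its members satisfy $\|\Psi\|_\infty\le1$, and $\mathcal R_0=\{1\}$. For a constant $\beta\ge1$ chosen below, consider the statement

$$
(\mathrm H_n)\qquad|F(\Psi+v)|\le\exp(\beta2^nm\|v\|_1)\quad\text{for all }\Psi\in\mathcal R_n\text{ and centered complex }v\in L_1 .
$$

Inequality (16) with $v'=0$ gives $|F(\Psi+v)|\le\exp((e^L+1)e^\varepsilon m\|v\|_1)$. Thus $(\mathrm H_n)$ holds for all large $n$. We show that $(\mathrm H_{n+1})$ implies $(\mathrm H_n)$. Fix $\Psi\in\mathcal R_n$ and put $\theta=2^{-n-1}$.

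*Step 1: a Gaussian bound.* Let $\xi$ be real and centered. Form $\xi\mathbf 1\{|\xi|\le\theta\}$, and scale down its positive or negative part to obtain a centered function $\xi'$. Then

$$|\xi'|\le\min\{\theta,|\xi|\},\qquad\|\xi-\xi'\|_1\le2\|\xi\|_2^2/\theta.$$

Write $\Psi+i\xi=\Psi'+v$, where

$$\Psi'=\Psi+i\xi'-\xi'^2/\theta\in\mathcal R_{n+1},\qquad v=\xi'^2/\theta+i(\xi-\xi').$$

Here $\|v\|_1\le3\|\xi\|_2^2/\theta$, and $a=\int v\,dq$ is real with $0\le a\le\|v\|_1$. By homogeneity,

$$F(\Psi'+v)=(1+a)^m\,F\Big(\frac{\Psi'+a}{1+a}+\frac{v-a}{1+a}\Big).$$

The first fraction equals $1+(\Psi'-1)/(1+a)$, so it belongs to $\mathcal R_{n+1}$. The second is centered and has $L_1$-norm at most $2\|v\|_1$. Hence $(\mathrm H_{n+1})$ gives

$$\log|F(\Psi+i\xi)|\le3\beta2^{n+1}m\|v\|_1\le36\,\beta4^nm\|\xi\|_2^2. \tag{21}$$

*Step 2: an improved exponential bound.* Now let $v$ be any centered complex simple function, and put $\mu=m\|v\|_1$. Lemma 2 with $\kappa=36\beta4^n$, together with (20) and $S\le m$, gives

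$$\Big|F\Big(\Psi+\sum_j\psi_j\Big)\Big|\le\exp(C\sqrt\beta\,2^n\mu).$$

By (16), (20) and $e^L\alpha=\varepsilon$,

$$|F(\Psi+v)|\le\exp(C\sqrt\beta\,2^n\mu)+\varepsilon\mu e^{C\mu}\le\exp(C_2\sqrt\beta\,2^n\mu),$$

where $C_2\ge1$ depends only on $(\lambda,\varepsilon_0)$. By continuity, this extends to all centered $v\in L_1$. The choice $\beta=C_2^2$ gives $(\mathrm H_n)$.

By downward induction, $(\mathrm H_1)$ holds. Inequality (21) with $n=0$ is then the assertion of the lemma. ∎

**Completion of the proof.** Let $\chi=\phi_{A,0}-\phi_{A,J}=\sum_{j<J}\psi_{A,j}$. For $z\in\mathbb C$, apply Lemma 2 at $\Psi=1$ to the functions $z\psi_{A,0},\dots,z\psi_{A,J-1},0$. Lemma 3, (18) and (19) give

$$
\log|F(1+z\chi)|\le m|z|\Big(C\sqrt{S/m}+\frac{8\varepsilon}\gamma\Big)\le\frac{m|z|\eta}e .
$$

The last step uses $8\varepsilon/\gamma=0.16\,\eta$ and $m\ge CS/\varepsilon^2$ with $C$ large. Cauchy's estimate on the circle $|z|=e/(m\eta)$ bounds the derivative of $F(1+z\chi)$ at zero by $m\eta$. In other words,

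$$\Big|\int\langle\chi,p\rangle\,d\nu(p)\Big|\le\eta\qquad\text{for every }\nu\text{ satisfying (14)}.$$

Equip $L_1(q^m)\times\ell_1(\mathcal P)$ with the norm $\max\{\|f\|_1,e^{-L}\|\nu\|\}$. We have shown that $(f_\nu,\nu)\mapsto\int\langle\chi,p\rangle\,d\nu$ has norm at most $\eta$ on the subspace of such pairs. By the Hahn–Banach theorem, there are $T_A\in L_\infty(q^m)$ and $b\in\ell_\infty(\mathcal P)$ with

$$\|T_A\|_\infty+e^L\|b\|_\infty\le\eta,\qquad\langle\chi,p\rangle=\mathbb E_pT_A+b(p)\quad(p\in\mathcal P).$$

Finally, $|b(p)|\le\eta e^{-L}\le\alpha$. ∎

### A.4 Proof of Theorem 2

Fix $p\in\mathcal P$. Put $\mu_A=\mathbb E_pY_A$ and $R_A=(|Y_A-\mu_A|-\eta)_+$. Each $\phi_A(x_i)$ has variance at most $e^\varepsilon k$ and lies within $2k$ of its mean. For $t\ge\eta$, Bernstein's inequality and $m\ge CkL/\varepsilon^2$ give

$$\Pr(|Y_A-\mu_A|>t)\le2e^{-cm\eta t/k}\le2e^{-Lt/\eta}.$$

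Integrating over $t$ gives $\mathbb E_pR_A\le2\eta e^{-L}$.

Since $p[A]\in I_A$ and $|\mu_A-p[A]|\le\eta$, we have

$$|\bar Y_A-Y_A|\le R_A,\qquad|\bar Y_A-p[A]|\le2\eta+R_A .$$

The test in Step 2 can therefore fail only if $\sum_Aq(A)R_A>\eta$. By Markov's inequality, this has probability at most $2e^{-L}$. Also $|\bar Y_A-1|\le C\varepsilon$, so $|\mathbb E_pZ_A-\mu_A|\le C\varepsilon e^{-L}=C\alpha$. Now (3) gives $|\mathbb E_p(Z_A+T_A)-p[A]|\le C\alpha$.

On every dataset, $Z_A+T_A$ is within $3\eta$ of $I_A$. The normalizing shift in Step 3 has modulus at most $4\eta$, and its mean has modulus at most $C\alpha$. The shifts in Step 4 have modulus at most $C\alpha\le\eta$, by the bias bound at $p=q$, and their $q$-weighted sum is zero. Since $8\eta=\sigma$, all four claims in (4) follow.

For the last assertion, take $k=2S/2^J$, $\phi_A=\phi_{A,J}$, and $T_A$ from Proposition 2. By (5), $k\ge k_B(\delta_J)$ for every $B$, so Lemma 1 gives both norm bounds. Condition (3) holds because $\delta_J\le\varepsilon e^{-\gamma}\le\eta$ and $\delta_0=\alpha$. Finally, $kL\le4\gamma S\le CS$. ∎

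### A.5 Proof of Theorem 1(a)

If $S=0$, then $\|p-1\|_\infty\le\alpha$ for all $p\in\mathcal P$, and sampling from $q$ suffices. Assume $S>0$.

For a finite partition $\Pi$, let $\mathcal K_\Pi$ be the set of $h\in L_\infty(q^{m+1})$ such that $0\le h\le e^\varepsilon+\sigma$ and the averages $H_A(x)=h(x,\cdot)[A]$ satisfy (4) for all $A\in\Pi$ and $p\in\mathcal P$. The first two conditions in (4) are required only for almost every $x$.

Each $\mathcal K_\Pi$ is weak-* compact, and it is nonempty by Theorem 2. The conditions in (4) are preserved when cells are merged, so refining $\Pi$ can only shrink $\mathcal K_\Pi$. By the finite intersection property, some $h$ belongs to every $\mathcal K_\Pi$.

The inequalities $\ell(y)-\sigma\le h(x,y)\le e^{\lambda\varepsilon}\ell(y)+\sigma$ hold after integration over every measurable rectangle, and hence almost everywhere. For almost every $x$, the function $h(x,\cdot)$ is thus a density between these bounds. For the remaining $x$, set $h(x,\cdot)=1$.

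Let $\mathsf K(x,dy)=h(x,y)\,q(dy)$. It is $\varepsilon$-LDP by (2). By (4), it preserves $q$ and satisfies $|p^m\mathsf K(A)-p(A)|\le C\alpha\,q(A)$ for every $A$. Since $q(A)\le e^\varepsilon p(A)$, it is $C\alpha$-accurate. ∎

### A.6 Proof of Corollaries 1 and 2

**Model (i).** We have $k_A\le N$ at every scale, and $k_A(\delta)=0$ for $\delta\ge2\rho$. So at most $L/\log(\varepsilon/2\rho)\le\frac32L/\log(\varepsilon/\rho)$ terms are nonzero. Conversely, scale a function $g$ attaining $N$ so that $\|g\|_\infty=2\rho$, and choose $A$ with $|g[A]|>\rho$. Then $k_A(\delta)\ge N/4$ for $\delta\le\rho$. This covers $\lfloor L/\log(\varepsilon/\rho)\rfloor\ge1$ terms.

**Model (ii).** Smoothing with a kernel of sufficiently high order and bandwidth $b\le1$ gives

$$\|g\|_\infty\le C\big(b^s\|g\|_{C^s}+b^{-d/2}\|g\|_2\big).$$

Taking $b=c(\delta/\varepsilon)^{1/s}$ yields $k_A(\delta)\le C(\varepsilon/\delta)^{d/s}$. Hence $S\le Ce^{Ld/s}+CLe^{Ld/(2s)}\le Ce^{Ld/s}$.

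For the lower bound, fix a nonzero smooth centered function supported in the open unit cube. Let $\varphi_1,\dots,\varphi_{n^d}$ be its rescaled copies, of the same height, on the subcubes of side $1/n$. With $t=c\varepsilon n^{-s}$, every density $p_\theta=1+t\sum_i\theta_i\varphi_i$ with $\theta_i=\pm1$ belongs to $\mathcal P$. Let $B_i=\{\varphi_i>0\}$. Flipping $\theta_i$ produces a difference $g$ with

$$|g[B_i]|\ge ct,\qquad\|g\|_2\le Ctn^{-d/2}. \tag{22}$$

Taking $n=\lfloor c(\varepsilon/\alpha)^{1/s}\rfloor$ gives $k_{B_i}(\alpha)\ge c(\varepsilon/\alpha)^{d/s}$.

**Model (iii).** For $g\in\mathcal P-\mathcal P$, splitting the Fourier series at frequency $n$ gives

$$\|g\|_\infty\le(2n+1)^{d/2}\|g\|_2+\varepsilon e^{-n}/4.$$

With $n=\lceil u\rceil$, this shows $k_A(\varepsilon e^{-u})\le Cu^d$ for $u\ge1$.

For $u\ge3$, put $n=\lfloor u\rfloor-2$. Let $g$ be the multiple of $\sum_{0<|l|_\infty\le n}e^{2\pi i\,l\cdot y}$ with $g(0)=\varepsilon e^{-n}/4$. Then $g\in\mathcal P-\mathcal P$, $g(0)>\varepsilon e^{-u}$, and $g(0)^2/\|g\|_2^2\ge cu^d$. A sufficiently small cube $A$ around $0$ works simultaneously for the finitely many values $u=L/r\ge3$. Hence $S\asymp\sum_{r\le L}(L/r)^d$.

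**Model (iv).** The model is a $2$-mollifier. Its densities relative to $q$ are uniformly Lipschitz and constant on each half-line outside $[-1,1]$. Thus $\|g\|_2^2\ge c\|g\|_\infty^3$ on $\mathcal P-\mathcal P$. This gives $k_A(\delta)\le C/\delta$ and $S\le C/\alpha$.

Conversely, let $p$ be the equal mixture of the translates by $\pm t$, where $t=4\alpha$, and put $g=p-1$. Then $g(0)=e^{-t}-1$, $|g|\le Ct$ on $[-t,t]$, and $g=\cosh t-1$ elsewhere. So $\|g\|_2^2\le Ct^3$, and a small interval $A$ around $0$ has $k_A(\alpha)\ge c/\alpha$.

**Corollary 2.** The upper bound follows from Theorem 1(a), part (ii) and (1).

For the lower bound we use Assouad's method. An $\varepsilon$-LDP sampler that preserves $q$ has $e^{-\varepsilon}\le Q_B\le e^\varepsilon$, so it satisfies (8). Take $n=\lceil C(m\varepsilon^2)^{1/d}\rceil$ in (22). Flipping $\theta_i$ then changes $\mathbb E_{p_\theta}Q_{B_i}$ by at most half as much as it changes $p_\theta[B_i]$. The average of $|p_\theta^m\mathsf K(B_i)-p_\theta(B_i)|$ over $\theta$ is therefore at least $ct\,q(B_i)$.

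The sets $B_i$ are disjoint and have constant total mass. Hence some $\theta$ has $\mathsf{TV}(p_\theta,p_\theta^m\mathsf K)\ge ct\ge ct_m$, and (1) completes the proof. ∎
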